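# Approximation Schemes for the Conditional Value-at-Risk of Regret with Independent or Gaussian Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of the conditional value-at-risk (CVaR) of regret in 0-1 optimization with random objective coefficients. Natarajan, Shi and Toh considered this criterion under the worst dependence compatible with given marginals. At probability levels of one half or more, their problem inherits the inapproximability of interval minmax regret. We show that independent or Gaussian coefficients allow randomized polynomial time approximation schemes at every fixed level, in two settings. (a) For an arbitrary feasible region, polynomially many calls to a solver for the deterministic problem suffice if the coefficients are independent with bounded ratios of standard deviation to mean absolute deviation, or Gaussian with a well-conditioned correlation matrix. (b) For subset selection, paths in acyclic graphs, spanning trees and perfect matchings, we allow arbitrary independent coefficients with finite means, and Gaussian coefficients with arbitrary covariance. Exponential oracle lower bounds show that the two distributional restrictions in (a) cannot be dropped.

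## 1 Risk-Averse Regret in Combinatorial Optimization

For a nonempty feasible region $\mathcal X\subseteq\{0,1\}^N$ and a coefficient vector $c$, the optimal value and the regret of a decision $x\in\mathcal X$ are

$$Z(c)=\max_{y\in\mathcal X}c^Ty,\qquad R(x,c)=Z(c)-c^Tx\ge0 .$$

Suppose that the distribution of the random vector $\tilde c$ belongs to a set $\mathbb P$ of distributions with a common mean $\mu$. For a level $\alpha\in(0,1)$, write $\beta=1-\alpha$. Our problem is

$$\mathrm{OPT}=\min_{x\in\mathcal X}\rho(x),\qquad \rho(x)=\sup_{P\in\mathbb P}\mathrm{CVaR}^P_\alpha\big(R(x,\tilde c)\big).\tag{1.1}$$

Chen et al. [6] used the CVaR of regret in facility location with finitely many scenarios. Natarajan, Shi and Toh [21] developed (1.1) for ambiguity sets described by marginal information. They obtained mixed integer formulations, and a polynomial algorithm for subset selection. The criterion has since been studied with Wasserstein ambiguity by Bitar [4] and in decision-focused learning by Mandi et al. [17].

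The model of [21] extends minmax regret with interval data, which is NP-hard for paths and spanning trees (see Averbakh and Lebedev [1]). The midpoint scenario gives a 2-approximation for interval data (see Kasperski and Zieliński [10]). For spanning trees there is no approximation scheme unless P = NP [13, 11]. For a single distribution, a maximizer of $\mu^Tx$ minimizes expected regret and is therefore a $1/\beta$-approximation to (1.1). To our knowledge, no approximation scheme for (1.1) was known for paths, trees or matchings, even with independent Gaussian coefficients.

More is known when risk is measured on the objective $\tilde c^Tx$ itself. For independent coefficients, Nikolova [22] gave schemes for mean-risk criteria that use a deterministic solver as a black box. Li and Deshpande [14] and Li and Yuan [15] treated expected utility. These methods use the fact that $\tilde c^Tx$ is a sum of independent variables. Regret also contains $Z(\tilde c)$, a maximum of exponentially many such sums, whose dependence on $\tilde c^Tx$ changes with $x$.

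This extra term turns out to be useful. If the feasible region contains many dissimilar good solutions, then every decision has large expected regret, and a correspondingly large error is affordable. We turn this observation into algorithms. As an illustration, take spanning trees with each edge weight equal to 0 or 1 with probability one half, and let $\alpha=0.9$. With unknown dependence, (1.1) is NP-hard to approximate within some constant. With the same marginals and independence, it can be approximated to any fixed accuracy in randomized polynomial time.

The paper is organized as follows.

1. Section 2 collects three tools: a convex comparison, a search for the scale of OPT, and a rule for choosing from a list of candidates.
2. Section 3 treats arbitrary feasible regions. Repeatedly perturbing the objective produces a short list that contains a near-optimal decision (Theorem 1). This gives approximation schemes for independent coefficients with a bounded ratio of standard deviation to mean absolute deviation, and for well-conditioned Gaussian vectors (Theorem 2).
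3. Section 4 removes these two restrictions for a class that includes subset selection, acyclic paths, spanning trees and perfect matchings. Theorem 3 covers independent coefficients with finite means, and Theorem 4 covers arbitrary Gaussian covariances.
4. Section 5 proves hardness results. In particular, no black-box scheme can achieve the generality of Section 4 (Theorem 5).

Several ingredients have antecedents. Perturbing the input of a linear optimization oracle is the method of Kalai and Vempala [9] in online learning. Matching several linear functions through an exact algorithm is due to Papadimitriou and Yannakakis [23], and Li and Deshpande [14] combined it with Fourier approximation. Our low-rank reduction is in the spirit of Frieze and Kannan [8] and Chatterjee and Dembo [5]. Dimension reduction for Gaussian suprema appears in Meka [19] and De et al. [7].

## 2 Preliminaries

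An *oracle call* maximizes a linear function over $\mathcal X$, with coefficients of arbitrary sign. An *approximation scheme* is a randomized algorithm that, for fixed $\alpha$ and $\varepsilon\in(0,1)$, runs in polynomial time and returns $x$ with $\rho(x)\le(1+\varepsilon)\mathrm{OPT}$ with probability at least $3/4$.

We count operations on real numbers, including elementary functions and sampling, at unit cost, and treat singular value decomposition as polynomial. For a single distribution we assume that samples, means and mean absolute deviations are available. A Gaussian is given by its mean and covariance. Theorem 3 also evaluates the marginal characteristic functions. All of this information is available for finitely supported independent marginals.

Throughout, $x^*$ is optimal for (1.1), $x^0$ maximizes $\mu^Tx$, and $\xi=\tilde c-\mu$. We use the standard representations (see [24])

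$$\mathrm{CVaR}_\alpha(Y)=\frac1\beta\int_\alpha^1\mathrm{VaR}_t(Y)\,dt=\min_v\Big\{v+\frac{\mathbb E[Y-v]^+}{\beta}\Big\}=\max_{0\le q\le1/\beta,\ \mathbb Eq=1}\mathbb E[qY].\tag{2.1}$$

The minimum is attained at $v=\mathrm{VaR}_\alpha(Y)$. For a centered $Y$, the last representation gives

$$\mathrm{CVaR}_\alpha(Y)\le\min\Big\{\mathbb E|Y|/\beta,\ \sqrt{\mathbb EY^2/\beta}\Big\}.\tag{2.2}$$

By Jensen's inequality it also gives $e^{t\,\mathrm{CVaR}_\alpha(Y)}\le\mathbb Ee^{tY}/\beta$ for $t>0$. Hence

$$\mathbb Ee^{tY}\le e^{s^2t^2/2}\ \text{ for all }t>0\quad\Longrightarrow\quad\mathrm{CVaR}_\alpha(Y)\le s\sqrt{2\ln(1/\beta)}.\tag{2.3}$$

For probability measures $Q\ll P$ and an event $F$, the Cauchy–Schwarz inequality gives

$$P(F)\ge Q(F)^2\big/\,\mathbb E_P(dQ/dP)^2.\tag{2.4}$$

The following assumption summarizes the effect of dependence and regret aversion in one number $\Gamma$.

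**Assumption A.** A vector $\delta\ge0$ and a number $\Gamma\ge1$ are given, with two properties.

- (A1) Some $P\in\mathbb P$ is the law of $\mu+\xi'+\xi''$, where $\xi'$ has independent centered coordinates, $\mathbb E|\xi'_i|=\delta_i$, and $\mathbb E[\xi''\mid\xi']=0$.
- (A2) For all $P\in\mathbb P$ and $h\in\{-1,0,1\}^N$, we have $\mathrm{CVaR}^P_\alpha(\xi^Th)\le\Gamma\big(\sum_i\delta_i^2h_i^2\big)^{1/2}$.

By (2.2), any single product distribution satisfies Assumption A with its mean absolute deviations and $\Gamma=\sqrt N/\beta$. Define

$$D(x,y)^2=\sum_i\delta_i^2|x_i-y_i|.$$

Since $R(x,c)=R(y,c)+c^T(y-x)$, subadditivity of CVaR and (A2) give

$$\rho(x)\le\rho(y)+\mu^T(y-x)+\Gamma D(x,y).\tag{2.5}$$

**Lemma 1.** *Let $\xi'$ and $\zeta$ each have independent centered coordinates, with $|\zeta_i|\le\frac12\mathbb E|\xi_i'|$. Then $\mathbb Ef(\zeta)\le\mathbb Ef(\xi')$ for every convex Lipschitz $f$. In particular, under Assumption A,*

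$$\mathbb ER(x,\mu+\zeta)\le\mathbb ER(x,\mu+\xi')\le\rho(x).$$

*Proof.* We may replace one coordinate at a time, so it suffices to treat dimension one with $\delta=\mathbb E|\xi'|>0$. Let $p=\Pr(\xi'>0)$. The conditional means of $\xi'$ on $\{\xi'>0\}$ and on its complement are $a=\delta/(2p)$ and $-b=-\delta/(2(1-p))$. Thus $\zeta\in[-b,a]$. On this interval $f$ lies below its chord, and so

$$\mathbb Ef(\zeta)\le pf(a)+(1-p)f(-b)\le\mathbb Ef(\xi').$$

The final assertion follows from (A1), Jensen's inequality, and the fact that CVaR is at least the mean. □

**Lemma 2.** *Under Assumption A, $D(x^0,x^*)\le7\,\mathrm{OPT}$. Moreover, either $\rho(x^0)\le(1+\varepsilon)\mathrm{OPT}$, or some $\Delta$ in*

$$\mathcal D=\big\{2^j\delta_i/8:\ \delta_i>0,\ 0\le j\le\lceil\log_2(8\Gamma\sqrt N/\varepsilon)\rceil\big\}$$

*satisfies $\mathrm{OPT}\le\Delta<2\,\mathrm{OPT}$.*

*Proof.* Let $\zeta_i=\pm\delta_i/2$ with independent uniform signs, and let $h=x^0-x^*$. Since $\mu^Th\ge0$, Lemma 1 and Khintchine's inequality give

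$$\mathrm{OPT}\ge\mathbb E[\zeta^Th]^+=\tfrac12\mathbb E|\zeta^Th|\ge D(x^0,x^*)/(4\sqrt3).$$

Now suppose $\rho(x^0)>(1+\varepsilon)\mathrm{OPT}$. By (2.5), $\varepsilon\,\mathrm{OPT}<\Gamma D(x^0,x^*)$. Choose $i$ with $h_i\neq0$ and $\delta_i$ maximal. Then $0<\delta_i/7\le\mathrm{OPT}<\Gamma\sqrt N\delta_i/\varepsilon$. Take the least $j$ with $2^j\delta_i/8\ge\mathrm{OPT}$. □

Rare outcomes can make $\rho(x)$ difficult to estimate by sampling. Comparing two decisions is easier, because it only involves the lower tails of their regrets.

**Lemma 3.** *Let $\mathbb P=\{P\}$, let $\mathcal L\subseteq\mathcal X$ be a list, and let $\varepsilon\le1/3$. Using $O(\log(2|\mathcal L|)/(\varepsilon\beta)^2)$ samples and oracle calls, one can select $x\in\mathcal L$ such that $\rho(x)\le(1+3\varepsilon)\min_{\mathcal L}\rho$ with probability at least $0.9$.*

*Proof.* Let $F_x$ be the distribution function of $R(x,\tilde c)$. Since regret is nonnegative, (2.1) gives

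$$\beta\rho(x)=\mathbb EZ(\tilde c)+J(x),\qquad J(x)=-\mu^Tx-\int_0^\infty[\alpha-F_x(s)]^+ds.$$

Replace $F_x$ by its empirical version to obtain $\hat J$, and select a minimizer of $\hat J$. Put $\gamma=\varepsilon\beta/2$. With $n$ samples, the uniform error in $F_x$ exceeds $\gamma$ with probability at most $2e^{-2n\gamma^2}$ (see [18]). So with probability at least $0.9$ it is at most $\gamma$ for every $x\in\mathcal L$.

Both integrands then vanish for $s\ge\mathrm{VaR}_{\alpha+\gamma}(R(x,\tilde c))$. By (2.1), this quantile is at most $\beta\rho(x)/(\beta-\gamma)\le2\rho(x)$. Hence $|\hat J(x)-J(x)|\le\varepsilon\beta\rho(x)$. The selected decision therefore satisfies $(1-\varepsilon)\rho(x)\le(1+\varepsilon)\min_{\mathcal L}\rho$. □

## 3 Approximation with a Deterministic Solver

In view of (2.5), we would like to maximize $\mu^Tx-\lambda D(x,x^*)^2$. This function is affine on $\{0,1\}^N$, but it involves the unknown $x^*$. We show that a random perturbation imitates it with substantial probability. The error caused by the remaining noise is bounded by the regret of $x^*$ itself.

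### 3.1 A Perturbation Step

Given $x'\in\mathcal X$, numbers $r,\lambda>0$ and $\tau\in(0,1]$, set

$$k=64\lambda^2r^2/\tau^2,\qquad b_i=8\lambda\delta_i/\tau.$$

Call coordinate $i$ *large* if $b_i>1$, and *small* otherwise. The procedure $\mathrm{Step}(x',r,\lambda,\tau)$ is as follows.

1. Choose $H$ uniformly among the sets of at most $k$ large coordinates. Put $\pi_i=2\lambda\delta_i^2$ for $i\in H$, and $\pi_i=0$ for the other large coordinates.
2. For small $i$, put $\pi_i=\tau\delta_is_i/4$, where the $s_i$ are independent uniform signs.
3. With one oracle call, return a maximizer of
$$\mu^Tx+\sum_i(\pi_i-\lambda\delta_i^2)\,|x_i-x'_i|.\tag{3.1}$$

If $\xi'$ in (A1) is Gaussian, we replace the first two operations by taking $\pi$ to be $\tau$ times a fresh copy of $\xi'$.

**Lemma 4.** *Suppose Assumption A holds, $\mathrm{OPT}\le\Delta$ with $\Delta>0$, and $D(x',x^*)\le r$. With probability at least $\frac14(e(N+1))^{-k}$, the output $x$ of the step satisfies*

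$$(1-\tau)\,\mu^T(x^*-x)+\lambda D(x,x^*)^2\le2\tau\Delta.\tag{3.2}$$

*In the Gaussian version the probability is at least $\frac14e^{-k}$.*

*Proof.* Put $u_i^*=|x_i^*-x_i'|$, so that $\sum_ib_i^2u_i^*\le k$.

**Step 1: Change the distribution of the perturbation.** At most $k$ large coordinates have $u_i^*=1$. With probability at least $(N+1)^{-k}$, the set $H$ consists of exactly these coordinates. We condition on this event.

Let $P$ be the uniform law of the signs. Let $Q$ make them independent with $\mathbb E_Qs_i=b_iu_i^*$. Then

$$\mathbb E_P(dQ/dP)^2=\prod_{i\text{ small}}(1+b_i^2u_i^*)\le e^k.$$

Under $Q$ we can write

$$\pi_i=2\lambda\delta_i^2u_i^*+\tau\zeta_i,\tag{3.3}$$

where the $\zeta_i$ are independent and centered, and $|\zeta_i|\le\delta_i/2$.

In the Gaussian version, define $Q$ by (3.3) with $\zeta$ distributed as $\xi'$. Since $\mathrm{Var}\,\xi_i'\ge\delta_i^2$, the second moment of the density ratio is at most $\exp(4\lambda^2r^2/\tau^2)\le e^k$.

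**Step 2: Analyze the maximizer under $Q$.** For binary $x_i$,

$$(2u_i^*-1)|x_i-x_i'|=u_i^*-|x_i-x_i^*|.$$

Put $\zeta_i'=(1-2x_i')\zeta_i$. Up to a term that does not depend on $x$, the objective (3.1) equals

$$\mu^Tx-\lambda D(x,x^*)^2+\tau\zeta'^Tx.$$

Comparing its maximizer $x$ with $x^*$ gives

$$(1-\tau)\mu^T(x^*-x)+\lambda D(x,x^*)^2\le\tau(\mu+\zeta')^T(x-x^*)\le\tau R(x^*,\mu+\zeta').$$

In both versions, Lemma 1 gives $\mathbb E_QR(x^*,\mu+\zeta')\le\Delta$. By Markov's inequality, (3.2) has $Q$-probability at least $1/2$. Inequality (2.4) completes the proof. □

### 3.2 The Algorithm

The algorithm repeatedly halves its distance to $x^*$. A last step with weak noise then controls the mean.

> **Algorithm 1: A list of candidate decisions.**
>
> **Input:** $\mu,\delta,\Gamma,\varepsilon$ and a number of trials $T$.
>
> 1. Set $\mathcal L=\{x^0\}$.
> 2. For each $\Delta\in\mathcal D$, perform the following trial $T$ times.
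>    - Set $x=x^0$ and $r=7\Delta$.
>    - While $r>\varepsilon\Delta/\Gamma$, replace $x$ by $\mathrm{Step}(x,r,8\Delta/r^2,1)$ and then halve $r$.
>    - Add $\mathrm{Step}(x,r,\Gamma^2/(\varepsilon\Delta),\varepsilon)$ to $\mathcal L$.
>
> **Output:** $\mathcal L$.

**Theorem 1.** *Let $\mathcal X$ be arbitrary, let Assumption A hold, and let $0<\varepsilon\le1/2$. For a suitable $T$, Algorithm 1 uses $(N+1)^{O(\Gamma^2/\varepsilon^2)}$ oracle calls. With probability at least $0.9$, its list contains an $x$ with $\rho(x)\le(1+9\varepsilon)\mathrm{OPT}$. If $\xi'$ is Gaussian, then $N\log(2N)\,2^{O(\Gamma^2/\varepsilon^2)}$ calls suffice.*

*Proof.* By Lemma 2, either $x^0$ is good enough or some $\Delta\in\mathcal D$ satisfies $\mathrm{OPT}\le\Delta<2\,\mathrm{OPT}$. Consider a trial with this $\Delta$, and call it successful if (3.2) holds at every step.

Initially $D(x,x^*)\le r$. Inside the loop, (3.2) gives $D(x,x^*)^2\le r^2/4$. So the hypothesis of Lemma 4 is preserved as long as the steps succeed. At the last step, (3.2) gives

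$$\mu^T(x^*-x)\le4\varepsilon\Delta-\lambda D^2,\qquad\text{where }D=D(x,x^*),\quad\lambda=\Gamma^2/(\varepsilon\Delta).$$

Hence, by (2.5),

$$\rho(x)-\mathrm{OPT}\le4\varepsilon\Delta+\Gamma D-\lambda D^2\le4\varepsilon\Delta+\frac{\Gamma^2}{4\lambda}=\frac{17}4\varepsilon\Delta\le9\varepsilon\,\mathrm{OPT}.$$

A trial has $O(\log(\Gamma/\varepsilon))$ steps. Inside the loop, $k=4096\Delta^2/r^2$ grows geometrically and stays below $4096\Gamma^2/\varepsilon^2$. At the last step, $k\le64\Gamma^2/\varepsilon^2$. The values of $k$ thus sum to $O(\Gamma^2/\varepsilon^2)$.

By Lemma 4, a trial succeeds with probability at least $p_0=(N+1)^{-O(\Gamma^2/\varepsilon^2)}$, or $p_0=2^{-O(\Gamma^2/\varepsilon^2)}$ in the Gaussian version. Take $T=\lceil3/p_0\rceil$. □

**Theorem 2.** *Let $\mathcal X$ be given by an oracle, let $\mathbb P=\{P\}$, and let $\kappa\ge1$. In each of the following cases, a $(1+\varepsilon)$-optimal decision can be found with probability at least $3/4$, within the stated number of operations and oracle calls.*

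*(a) The coefficients are independent and $(\mathbb E\xi_i^2)^{1/2}\le\kappa\,\mathbb E|\xi_i|$ for all $i$. The bound is $(N+1)^{O(\kappa^2/(\beta\varepsilon^2))}$.*

*(b) The coefficients are independent and $|\xi_i|\le\kappa\,\mathbb E|\xi_i|$ almost surely for all $i$. The bound is $(N+1)^{O(\kappa^2\log(2/\beta)/\varepsilon^2)}$.*

*(c) The coefficients are jointly Gaussian, and the correlation matrix of the nonconstant ones has condition number at most $K$. The bound is $N^{O(1)}(2/\beta)^{O(K/\varepsilon^2)}$.*

*Proof.* We verify Assumption A. Theorem 1 and Lemma 3 then give the result after rescaling $\varepsilon$.

In (a) and (b), take $\xi'=\xi$. For (a), inequality (2.2) allows $\Gamma^2=\kappa^2/\beta$. For (b), Hoeffding's lemma and (2.3) allow $\Gamma^2=\max\{1,2\kappa^2\ln(1/\beta)\}$.

For (c), let $\sigma_i^2$ be the variances and let $\lambda_{\min}$ be the least eigenvalue of the correlation matrix. The covariance dominates $\lambda_{\min}\mathrm{diag}(\sigma_i^2)$. So (A1) holds with a Gaussian $\xi'$ of this covariance, and $\delta_i^2=2\lambda_{\min}\sigma_i^2/\pi$. Also $\mathrm{Var}(\xi^Th)\le\frac\pi2K\sum_i\delta_i^2h_i^2$. By (2.3), we may take $\Gamma^2=\max\{1,\pi K\ln(1/\beta)\}$. □

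Case (a) includes uniform, exponential and normal marginals with $\kappa\le3/2$, whatever their locations and scales. Case (b) includes equiprobable two-point marginals with $\kappa=1$. For rational data of this last kind, the whole method uses only rational arithmetic.

Theorem 1 also applies to ambiguity sets. For instance, let $\mathbb P$ consist of all uncorrelated distributions with given marginals that satisfy the moment condition in (a). Then $\Gamma=\kappa/\sqrt\beta$ is still valid. For this set the theorem reduces optimization to evaluating $\rho$ on a list of polynomial size. We do not claim that this evaluation is efficient.

## 4 Arbitrary Marginals and Arbitrary Covariances

We now assume more about the feasible region and less about the distribution.

**Assumption B.** The family of feasible regions has two properties.

- (B1) Given an integer vector $g$ and an integer $t$, one can find $x\in\mathcal X$ with $g^Tx=t$, if one exists, in time polynomial in $N$ and $\|g\|_\infty$. Randomization is allowed.
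- (B2) Given $c$, one can compute in polynomial time an optimal solution and an identity $R(x,c)=\sum_ly_ls_l(x)$ valid on $\mathcal X$. Here $y_l\ge0$, and each $s_l$ is affine, has integer coefficients, and is nonnegative on $\mathcal X$. The number of terms and the coefficients of the $s_l$ are bounded by a polynomial in $N$.

Subset selection and paths in acyclic graphs satisfy (B1) by dynamic programming. Spanning trees satisfy it by [2], and perfect matchings, including assignments, by [20]. In all four cases, (B2) is supplied by an optimal dual solution of the standard linear programming description, with the slacks as the $s_l$ (see [25]). We repeat a randomized algorithm in (B1) until its total failure probability is below $0.05$.

The next lemma adapts the method of [23]. Property (B2) lets it handle coefficients that are much larger than the regret.

**Lemma 5.** *Let Assumption B hold and fix $k$. Given vectors $c^1,\dots,c^k$ and numbers $0<\gamma<L$, one can construct, in time polynomial in $N$ and $L/\gamma$, a list with the following property. For every $x'\in\mathcal X$ with $\max_jR(x',c^j)\le L$, some listed $x$ satisfies $\max_j|(c^j)^T(x-x')|\le\gamma$.*

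*Proof.* In the identity (B2) for $c^j$, replace each $y_l$ by $\min(y_l,2L)$. This gives an affine function $\bar R_j\le R(\cdot,c^j)$ on $\mathcal X$. The $s_l(x)$ are nonnegative integers, so $\bar R_j(x)<2L$ implies $\bar R_j(x)=R(x,c^j)$.

Multiply the linear coefficients of $\bar R_j$ by $N/\gamma$ and round down. This yields an integer vector $g^j$ with polynomially bounded entries. If $(g^j)^Tx=(g^j)^Tx'$, then $|\bar R_j(x)-\bar R_j(x')|\le\gamma$. Both values are then below $2L$, and so $|(c^j)^T(x-x')|\le\gamma$.

Finally, let $g=\sum_jU^{j-1}g^j$ with $U=1+N\max_j\|g^j\|_\infty$. The equality $g^Tx=g^Tx'$ implies all $k$ equalities above. Use (B1) to list one solution for each attainable value of $g^Tx$. □

In both proofs below we try polynomially many scales $\Delta$, merge the resulting lists with $\{x^0\}$, and finish with Lemma 3. It therefore suffices to construct a good list after dividing $\tilde c$ by the correct scale. Put $\ell(x)=\mu^T(x^0-x)=R(x,\mu)$. We may then assume

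$$\tfrac12<\mathrm{OPT}\le1,\qquad \mathbb ER(x,\tilde c)=\mathbb ER(x^0,\tilde c)+\ell(x),\qquad\mathbb ER(x^0,\tilde c)+\ell(x^*)\le1.\tag{4.1}$$

### 4.1 Independent Coefficients

**Theorem 3.** *Let Assumption B hold, and let $\mathbb P$ consist of one product distribution with finite means. Then (1.1) has an approximation scheme.*

*Proof.* Lemma 2 with $\Gamma=\sqrt N/\beta$ supplies the scales, so assume (4.1). Write $\iota=\sqrt{-1}$ and set

$$M=\lceil14/(\varepsilon\beta)\rceil,\qquad m=M^2,\qquad\theta_n=n\pi/M.$$

**Step 1: Reduce to finitely many frequencies.** We claim that $\rho(x)\le(1+\varepsilon)\mathrm{OPT}$ whenever

$$|\ell(x)-\ell(x^*)|\le\frac1M,\qquad\big|\mathbb Ee^{\iota\theta_nR(x,\tilde c)}-\mathbb Ee^{\iota\theta_nR(x^*,\tilde c)}\big|\le\frac1{M^2}\quad(1\le n\le m).\tag{4.2}$$

Let $v=\mathrm{VaR}_\alpha(R(x^*,\tilde c))\in[0,1]$. Let $f$ be the even $2M$-periodic function that equals $\min(z,v)$ on $[0,M]$. For $n\ge1$, its cosine coefficients are

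$$f_n=-\frac{2(1-\cos\theta_nv)}{M\theta_n^2},\qquad |f_n|\le\frac{4M}{\pi^2n^2}.$$

Thus $\sum_{n\ge1}|f_n|\le M$ and $\sum_{n>m}|f_n|\le1/(2M)$. By (4.2), the expectations of $f$ at the two regrets differ by at most $2/M$.

Each regret has mean at most 2, so it exceeds $M$ with probability at most $2/M$. The two expectations of $\min(R,v)$ therefore differ by at most $6/M$. Since $[R-v]^+=R-\min(R,v)$, formula (2.1) gives

$$\rho(x)-\mathrm{OPT}\le\frac7{M\beta}\le\frac\varepsilon2\le\varepsilon\,\mathrm{OPT}.$$

**Step 2: Isolate a bounded number of coordinates.** Put $u_i=|x_i-x_i^0|$ and $\eta_i=(2x_i^0-1)\xi_i$, and let $u^*$ correspond to $x^*$. Then

$$R(x,\tilde c)=R(x^0,\tilde c)+\ell(x)+\eta^Tu.\tag{4.3}$$

In particular $[\eta^Tu^*]^+\le R(x^*,\tilde c)$. Since $\eta^Tu^*$ is centered, $\mathbb E|\eta^Tu^*|\le2$.

Let $\varphi_i(\theta)=\mathbb Ee^{\iota\theta\eta_i}$ and $w_i=1-|\varphi_i(\theta_1)|^2$. As $\theta_1\le1/4$,

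$$e^{-w^Tu^*}\ge\big|\mathbb Ee^{\iota\theta_1\eta^Tu^*}\big|^2\ge(1-2\theta_1)^2\ge\tfrac14 .$$

Hence $w^Tu^*\le\ln4$. Apply the inequality $1-\cos nt\le n^2(1-\cos t)$ to the difference of two independent copies of $\eta_i$. This gives

$$1-|\varphi_i(\theta_n)|^2\le n^2w_i.\tag{4.4}$$

Let $I=\{i:w_i\le1/(2m^2)\}$. The set $H=\{i\notin I:u_i^*=1\}$ has at most $3m^2$ elements. We enumerate all possibilities and consider the correct one. Call $x$ *admissible* if $u$ agrees with $u^*$ outside $I$ and $w^Tu\le2$.

**Step 3: Expand the characteristic function.** Fix $\theta=\theta_n$ with $n\le m$, and abbreviate $\varphi_i=\varphi_i(\theta)$. For $i\in I$ define

$$a_i=\big(|\varphi_i|^{-2}-1\big)^{1/2},\qquad\psi_i=\frac{e^{\iota\theta\eta_i}/\varphi_i-1}{a_i},\qquad z_i=a_iu_i.$$

If $a_i=0$, the numerator vanishes almost surely and we set $\psi_i=0$. By (4.4), $|\varphi_i|^2\ge1/2$ and $a_i^2\le2m^2w_i\le1$. Every admissible $x$ therefore has $\|z\|^2\le\Lambda:=4m^2$.

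For $S\subseteq I$, put $\psi_S=\prod_{i\in S}\psi_i$ and $z^S=\prod_{i\in S}z_i$. Also put

$$G=\exp\Big(\iota\theta\Big(R(x^0,\tilde c)+\sum_{i\in H}\eta_i\Big)\Big),\qquad g_S=\mathbb E[G\psi_S].$$

The $\psi_i$ are independent and centered, with second absolute moment at most one. So the $\psi_S$ are orthogonal with norm at most one, and Bessel's inequality gives $\sum_S|g_S|^2\le1$.

For $i\in I$ we have $e^{\iota\theta\eta_iu_i}=\varphi_i^{u_i}(1+z_i\psi_i)$. For admissible $x$, equation (4.3) thus yields

$$\mathbb Ee^{\iota\theta R(x,\tilde c)}=\exp\Big(\iota\theta\ell(x)+\sum_{i\in I}u_i\log\varphi_i\Big)\,p(z),\qquad p(z)=\sum_{S\subseteq I}g_Sz^S,\tag{4.5}$$

with principal logarithms. On the ball $\|z\|^2\le\Lambda$ we have $\sum_{|S|=k}(z^S)^2\le\Lambda^k/k!$. By Cauchy–Schwarz, $|p(z)|\le e^{\Lambda/2}$, and the terms of degree above $d$ contribute at most

$$t_d=\Big(\sum_{k>d}\Lambda^k/k!\Big)^{1/2}.$$

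Let $B$ be the matrix with rows $i\in I$ and columns $S\subseteq I$ with $|S|<d$. Its entry is $g_{S\cup\{i\}}$ if $i\notin S$, and zero otherwise. Then $\|B\|_F^2\le d$. The gradient of the part of $p$ of degree at most $d$ is $B$ applied to the vector $(z^S)_{|S|<d}$. That vector has norm at most $e^{\Lambda/2}$ on the ball. Integrating along the segment from $z^*$ to $z$ gives

$$|p(z)-p(z^*)|\le2t_d+e^{\Lambda/2}\,\|B^T(z-z^*)\|.\tag{4.6}$$

From now on we regard $B$ as a real matrix, by splitting each column into its real and imaginary parts. This changes neither of the norms above.

**Step 4: Match a bounded number of linear functions.** Let $\gamma\le1/M$. Each $g_S$ is the mean of a variable with second absolute moment at most one. A sample of $\tilde c$ and one oracle call give a sample of all these variables. By Markov's inequality, $\lceil10m(N+1)^d/\gamma^2\rceil$ samples give, with probability at least $0.9$, estimates with $\|\hat B-B\|_F\le\gamma$ at all $m$ frequencies.

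Let $v_1,\dots,v_q$ be the leading left singular vectors of $\hat B$, or all of them if there are fewer than $q$. All singular values are at most $\sqrt d+1$. Those after the $q$-th are at most $(\sqrt d+1)/\sqrt q$.

Apply Lemma 5, with tolerance $\gamma$, to the linear parts of the following affine functions of $x$:

- $\ell(x)$, for which we use the vector $\mu$;
- $w^Tu$ and $\sum_{i\notin I}|u_i-\mathbf 1_H(i)|$;
- for each frequency, the real and imaginary parts of $\sum_{i\in I}u_i\log\varphi_i$;
- for each frequency, the functions $v_j^Tz$ for $j\le q$.

We have $R(x^*,\mu)\le1$, and the other vectors have entries of size at most 4. So we may take $L=4N$. The list contains an $x$ that matches $x^*$ within $\gamma$ in all these functions. This $x$ is admissible, because $\ln4+\gamma\le2$ and the count of disagreements outside $I$ is an integer. Since $\|z-z^*\|\le2\sqrt\Lambda$,

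$$\|B^T(z-z^*)\|\le2\gamma\sqrt\Lambda+(\sqrt d+1)\big(\gamma\sqrt q+2\sqrt{\Lambda/q}\big).$$

The exponents in (4.5) have nonpositive real part. The exponential factors for $x$ and $x^*$ thus have modulus at most one and differ by at most $(\pi M+2)\gamma$. Together with (4.6), this bounds the difference of the characteristic functions by

$$2t_d+e^{\Lambda/2}\Big[2(\sqrt d+1)\sqrt{\Lambda/q}+\gamma\big(\pi M+2+2\sqrt\Lambda+(\sqrt d+1)\sqrt q\big)\Big].$$

Choose $d$ large, then $q$ large, and then $\gamma$ small, so that this is at most $1/M^2$. All three choices depend only on $M$. Thus (4.2) holds and the running time is polynomial. □

The theorem also covers two of the moment models of [21] when independence is added to them.

**Corollary 1.** *Let Assumption B hold. Let $\mathbb P$ be the set of all product distributions whose marginals have (a) given bounded ranges and means, or (b) given bounded ranges, means and mean absolute deviations. Then (1.1) has an approximation scheme.*

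*Proof.* Each marginal class contains one explicit law that maximizes the expectation of every convex function. In (a) it is supported on the two endpoints, and in (b) on the endpoints and the mean (see Madansky [16] and Ben-Tal and Hochman [3]). Replacing one coordinate at a time shows that the product of these laws maximizes $\mathbb E[R(x,\tilde c)-v]^+$ for all $x$ and $v$. By (2.1), it attains the supremum in (1.1) for every $x$. Apply Theorem 3 to it. □

### 4.2 Correlated Gaussian Coefficients

We use Sudakov's minoration (see [12, Theorem 3.18]). It states that there is an absolute constant $c_0>0$ with the following property. If $g$ is a standard Gaussian vector and $t_1,\dots,t_k$ are at pairwise Euclidean distance at least $s$, then

$$\mathbb E\max_jg^Tt_j\ge c_0\,s\sqrt{\ln k}.$$

**Theorem 4.** *Let Assumption B hold, and let $\mathbb P$ consist of one Gaussian distribution with an arbitrary rational covariance matrix $\Sigma$. Then (1.1) has an approximation scheme. Its running time is polynomial in $N$ and the encoding length of $\Sigma$.*

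*Proof.* Write $\tilde c=\mu+Ag$ with $g$ standard Gaussian, and put $t(x)=A^T(x-x^0)$.

To find the scales, first rescale so that $\Sigma$ is integral. If $t(x^*)=0$, then $x^0$ is optimal. Otherwise $\|t(x^*)\|\ge1$, and

$$\frac1{\sqrt{2\pi}}\le\mathbb E[-g^Tt(x^*)]^+\le\mathrm{OPT}\le\frac{\mathbb ER(x^0,\tilde c)}\beta\le\frac1\beta\sum_i\sqrt{\Sigma_{ii}}.$$

Polynomially many powers of two therefore suffice, and we assume (4.1) from now on.

Set $r=\varepsilon\sqrt\beta/8$. Call a subspace $E$ *good* if $\mathrm{dist}(t(x),E)\le r$ for every $x\in\mathcal X$ with $\ell(x)\le2$.

**Step 1: A random optimizer escapes any subspace that is not good.** Let $y$ maximize $(\mu+Ag/2)^Ty$ over $\mathcal X$. Comparison with $x^0$ gives $g^Tt(y)\ge2\ell(y)$. Hence

$$\ell(y)\le g^Tt(y)-\ell(y)\le R(x^0,\mu+Ag),$$

and so $\mathbb E\ell(y)\le1$.

Suppose $E$ is not good. Choose $x$ with $\ell(x)\le2$ and a unit vector $e\perp E$ with $e^Tt(x)>r$. Let $K=24/r$, and let $Q$ be the law of $g=g'+Ke$ with $g'$ standard Gaussian. Under $Q$, comparing $y$ with $x$ gives

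$$\frac K2\,e^T\big(t(x)-t(y)\big)\le R(x,\mu+Ag'/2).$$

By Jensen's inequality, the right side has mean at most $\mathbb ER(x,\tilde c)\le3$. So $e^Tt(y)\ge r-12/K=r/2$ with $Q$-probability at least $1/2$. By (2.4), the same event has probability at least $p=\frac14\exp(-K^2)$ under the original law. Markov's inequality for $\ell(y)$ now gives

$$\Pr\big(\ell(y)\le2/p\ \text{ and }\ \mathrm{dist}(t(y),E)\ge r/2\big)\ge p/2.\tag{4.7}$$

**Step 2: A bounded number of samples spans a good subspace.** Draw independent copies $y^1,\dots,y^n$ of $y$, and let $E_j$ be the span of $t(y^1),\dots,t(y^j)$. Call sample $j$ *productive* if it satisfies the event in (4.7) with $E=E_{j-1}$.

Productive samples give points at pairwise distance at least $r/2$ in the set $\{t(x):\ell(x)\le2/p\}$. On the other hand,

$$\mathbb E\max_{x:\,\ell(x)\le2/p}g^Tt(x)\le\mathbb ER(x^0,\tilde c)+2/p\le1+2/p.$$

By Sudakov's minoration, the number of productive samples never exceeds a constant $k_0$ that depends only on $r$.

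If $E_n$ is not good, then none of the earlier subspaces is good. By (4.7), the expected number of productive samples is therefore at least $\frac{np}2\Pr(E_n\text{ is not good})$. For $n=\lceil20k_0/p\rceil$, the subspace $E_n$ is good with probability at least $0.9$.

**Step 3: Match $x^*$ on the subspace.** Suppose $E_n$ is good, and let $(e_j)$ be an orthonormal basis of it. The function $f_j(s)=R(x^*,\mu+sAe_j)$ is convex and nonnegative. Lemma 1 and Jensen's inequality give

$$\tfrac12f_j(\tfrac14)+\tfrac12f_j(-\tfrac14)\le\mathbb Ef_j(e_j^Tg)\le\mathbb ER(x^*,\tilde c)\le1.$$

We may thus apply Lemma 5 to the vectors $\mu$ and $\mu+Ae_j/4$, with $L=2$ and $\gamma=\varepsilon\sqrt\beta/(36\sqrt n)$. Some listed $x$ satisfies

$$|\ell(x)-\ell(x^*)|\le\gamma,\qquad|e_j^T(t(x)-t(x^*))|\le8\gamma\quad\text{for all }j.$$

Both $t(x)$ and $t(x^*)$ are within $r$ of $E_n$. Hence $\|t(x)-t(x^*)\|\le8\gamma\sqrt n+2r$. Subadditivity and (2.2) give

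$$\rho(x)-\mathrm{OPT}\le\gamma+\frac{8\gamma\sqrt n+2r}{\sqrt\beta}\le\frac\varepsilon2\le\varepsilon\,\mathrm{OPT}.\qquad\square$$

## 5 Limits of Approximation

We first record why independence, a fixed level, and approximation all matter.

**Proposition 1.**

*(a) For some constant $\varepsilon_0>0$, it is NP-hard to approximate (1.1) within $1+\varepsilon_0$ for spanning trees with equiprobable two-point marginals. This holds if $\mathbb P$ contains all joint laws with these marginals and $\alpha\ge1/2$. It also holds if the coefficients are independent and $\beta=2^{-N}$.*

*(b) With independent finitely supported coefficients and $\alpha=1/2$, finding an exact optimum is #P-hard, even when $\mathcal X$ consists of two disjoint paths.*

*Proof.* (a) The maximum regret of $x$ over the box spanned by the marginals is attained at a vertex. The law that puts mass $1/2$ on this vertex and mass $1/2$ on the opposite vertex has the required marginals. Under independence, the vertex has mass $2^{-N}$. In both cases $\rho(x)$ equals the maximum regret. The claim follows from [11, Theorem 6], which shows that minmax regret spanning tree with all cost intervals $[0,1]$ is NP-hard to approximate within some constant factor.

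(b) Let $a_1,\dots,a_n$ be positive integers with sum $S$. Let $b\in[0,S]$ be an integer, and let $s\in[0,S]$. The first path has arcs worth $0$ or $a_i$ with equal probability, and total value $Y$. The second path is a single arc worth $-S$, $b$ or $7S/2-s$, with probabilities $1/2$, $1/4$ and $1/4$.

The two values of $\rho$ are $\frac12(3S+\mathbb E[b-Y]^+-s)$ and $\frac32S$. Binary search on $s$ thus determines $\mathbb E[b-Y]^+$, which is a multiple of $2^{-n}$. Differences in $b$ give the distribution function of $Y$. This counts knapsack solutions, which is #P-hard. □

The last result shows that Theorems 3 and 4 need more access to $\mathcal X$ than an oracle provides.

**Theorem 5.** *For every $\alpha\in(0,1)$ there is $\varepsilon_\alpha>0$ with the following property. Any algorithm that accesses $\mathcal X$ only through oracle calls, and finds a $(1+\varepsilon_\alpha)$-optimal decision with probability at least $1/2$, needs $2^{\Omega(N)}$ calls in the worst case. This holds for each of these classes:*

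*(a) independent identically distributed two-point coefficients with $\mathbb E\xi_i^2/(\mathbb E|\xi_i|)^2=\Theta(N)$;*

*(b) Gaussian coefficients with a covariance matrix of rank one.*

*Proof.* Let $N=2m$ and $t=\lfloor\nu N\rfloor$, where $\nu\in(0,1/8]$ is a constant. Identify binary vectors with sets. Let $\mathcal X_0$ consist of all sets of size $m-t$ or $m+t$. Put $\mathcal X=\mathcal X_0\cup\{y\}$, where $y$ is a uniformly random set of size $m$.

**Step 1: The set $y$ is hard to find.** Let the oracle return a fixed maximizer over $\mathcal X_0$ unless $y$ is strictly better. Suppose that two $m$-sets $y,y'$ both strictly beat $\mathcal X_0$ for the same weights. Then $|y\setminus y'|<t$. Otherwise, moving $t$ elements of $y\setminus y'$ from $y$ to $y'$ would give two members of $\mathcal X_0$ with the same combined weight as $y$ and $y'$.

The sets revealed by a given query therefore lie in a Hamming ball of radius $N/4$. Such a ball has at most $2^{0.82N}$ points, while $\binom Nm\ge2^N/(N+1)$. Follow a deterministic algorithm along the answers it would receive from $\mathcal X_0$. With $q$ calls, it outputs $y$ with probability at most $(q+1)(N+1)2^{-0.18N}$. Averaging gives the same bound for randomized algorithms.

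It remains to give distributions, not depending on $y$, under which $y$ is better than all of $\mathcal X_0$ by a constant factor.

**Step 2: Case (a).** Choose $a>0$ so that a Poisson variable with mean $a$ is at least 1 with probability above $\beta$, and at least 2 with probability below $\beta$. For $z$ near $a$, a Poisson variable with mean $z$ then has $\mathrm{VaR}_\alpha=1$. Its CVaR is

$$F(z)=1+(z-1+e^{-z})/\beta,$$

which is increasing and strictly convex.

Choose $\nu$ so that this formula holds between $a_-=a(1-2\nu)$ and $a_+=a(1+2\nu)$. Let $s>0$ be the slope of the chord of $F$ over this interval. Put $p=2a/N$ and $\tilde c_i=b_i-sp$, where the $b_i$ are independent Bernoulli variables with mean $p$. The moment ratio in (a) equals $1/(4p(1-p))=\Theta(N)$.

Let $V=\sum_ib_i$. The value $Z(\tilde c)$ differs from $V-sp(m-t)$ by at most $V\mathbf 1\{V>m-t\}$, whose mean tends to zero. Up to this error,

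$$R(x,\tilde c)=\sum_{i\notin x}b_i+sp\,(|x|-m+t).$$

These binomial sums converge to Poisson laws, and their means converge. Their CVaR values therefore converge as well. For both sizes in $\mathcal X_0$ we obtain $\rho(x)\to F(a_+)$. By strict convexity,

$$\rho(y)\to F(a)+\tfrac12\big(F(a_+)-F(a_-)\big)<F(a_+).$$

**Step 3: Case (b).** Let every coefficient equal the same standard Gaussian variable $g$. The regret of $y$ is $t|g|$. The regret of each member of $\mathcal X_0$ is distributed as $2tg^+$. Finally,

$$\mathrm{CVaR}_\alpha(|g|)=\frac2\beta\int_{1-\beta/2}^1\mathrm{VaR}_u(g^+)\,du<\frac2\beta\int_{1-\beta}^1\mathrm{VaR}_u(g^+)\,du=\mathrm{CVaR}_\alpha(2g^+).\qquad\square$$

For fixed $\alpha$ and small fixed $\varepsilon$, part (a) gives a lower bound of $2^{\Omega(\kappa^2)}$ calls. The dependence on $\kappa$ in Theorem 2(a) is therefore optimal up to the factor $\log N$ in the exponent.

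## 6 Conclusions

At a fixed probability level, the CVaR of regret can be minimized to any fixed relative accuracy in randomized polynomial time for subset selection, acyclic paths, spanning trees and perfect matchings, provided the coefficients are independent with finite means or jointly Gaussian. Under the regularity conditions of Theorem 2, the same holds for every 0-1 problem whose linear objectives can be optimized in polynomial time. For spanning trees at fixed levels $\alpha\ge1/2$, the inapproximability of the marginal model of [21] is thus caused by the unknown dependence.

The constants in our running times are large, especially in Section 4, and we make no claim of practical efficiency. Two questions remain open here. The first is whether Theorem 3 extends to all totally unimodular systems. The second is for which feasible regions one can select efficiently from the list of Theorem 1 when the coefficients are only known to be uncorrelated.
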